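# Kernel Normalized Cut and Spectral Clustering: the Price of Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be lost when the population-level normalized cut is replaced by its spectral relaxation. The kernel is continuous and positive definite on a compact metric space, and its values lie between two positive constants of ratio $\rho$. For $M\ge2$ clusters, let

$$G(M,\rho)=\min\{\rho^{1/3},\,(1+\rho/M)^{2/5}\}.$$

Our first contribution is an upper bound. For every distribution with at least $M$ support points, some $M$-partition determined by the first $M$ eigenfunctions has normalized cut at most an absolute constant times $G(M,\rho)$ times the relaxed optimum. Our second contribution is a pair of matching examples, which use the Gaussian kernel in Euclidean spaces of growing dimension. In one, the optimal normalized cut exceeds the relaxed optimum by a factor of order $G(M,\rho)$. In the other, every rounding of the spectral embedding is worse than the optimal normalized cut by a factor of that order. Thus both worst-case ratios are determined up to absolute constants for all $M$ and $\rho$, and they change regime at $M\asymp\rho^{1/6}$.

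## 1. Introduction

When data are drawn independently from a population distribution, a clustering method can be judged by its large sample limit. For graph-based methods with a fixed kernel, two such limits are known. The eigenvectors used in normalized spectral clustering (Shi & Malik, 2000; Ng et al., 2002) approach eigenfunctions of an integral operator (von Luxburg et al., 2008). The exact minimizer of the normalized cut (Ncut) approaches a minimizer of the population-level Ncut (Terada & Yamamoto, 2019). The latter result assumes a positive definite kernel with values between positive constants $c_L$ and $c_U$.

Terada & Yamamoto (2019) observe numerically that the two limits differ, and they leave open in what sense the spectral limit is optimal. We ask how far their optimality result extends to spectral clustering under the same assumption. This involves two questions:

- By what factor can the optimal population-level Ncut exceed the value of its spectral relaxation?
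- By what factor can the best partition obtainable from the spectral embedding be worse than the optimal partition?

Spectral clustering is known to perform well when the clusters are well separated (Schiebinger et al., 2015; Peng et al., 2017). Without separation, the available tools are Cheeger inequalities. For two clusters, they bound the optimal Ncut by a multiple of the square root of the spectral gap (Lawler & Sokal, 1988; Montenegro, 2007). With $\rho=c_U/c_L$, this gives a factor $O(\rho^{1/2})$. Kwok et al. (2013) improve the inequality when a higher eigenvalue is large. For $M$ clusters, higher-order inequalities were proved by Louis et al. (2012) and Lee et al. (2014); see Li (2026) for a recent sharp version. The higher-order bounds for general graphs also involve square roots of the eigenvalues $\lambda_i$. Even a bound of order $\sum_{i\le M}\sqrt{\lambda_i}$, with no loss in $M$, would give only the factor $(1+\rho/M)^{1/2}$ when combined with Lemma 1 below. In the other direction, Guattery & Miller (1998) showed that spectral partitioning can fail on ladder-like graphs.

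As our first contribution, we bound both factors by an absolute constant times

$$G(M,\rho)=\min\{\rho^{1/3},\,(1+\rho/M)^{2/5}\}.$$

The bound follows from a Cheeger-type inequality for exactly $M$ clusters whose constant does not depend on $M$. It concerns the best rounding of the embedding, and we make no such claim for rounding by $k$-means. As our second contribution, we show that each of the two factors can be of order $G(M,\rho)$, even for the Gaussian kernel if the dimension is unrestricted. For $M=2$ and large $\rho$, the optimal partition can moreover be statistically independent of the spectral embedding. To our knowledge, neither exponent was known in this setting.

Section 2 fixes the notation. Section 3 establishes the upper bound, Section 4 gives the examples, and Section 5 concludes. The supplementary material after the references contains all remaining proofs.

## 2. Preliminaries

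Let $\mathbb P$ be a Borel probability measure whose support is a compact metric space $\mathcal X$ with at least $M\ge2$ points. Let $k$ be a symmetric continuous kernel that is positive definite, in the sense that all its Gram matrices are positive semidefinite. The criteria below do not change when $k$ is rescaled, so we write the boundedness condition as

$$1/\rho\le k(x,y)\le1\qquad(x,y\in\mathcal X),$$

where $\rho>1$. We call these conditions the general assumption. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and $c,C,c_0,\dots$ denote positive absolute constants.

The degree function is $d(x)=\int k(x,y)\,\mathbb P(dy)$. For measurable sets, put

$$\mathrm{vol}(A)=\int_A d\,d\mathbb P,\qquad \mathrm{cut}(A,B)=\int_A\int_B k\,d\mathbb P\,d\mathbb P,\qquad \mathrm{cut}(A)=\mathrm{cut}(A,A^c).$$

The conductance of $A$ is $\phi(A)=\mathrm{cut}(A)/\mathrm{vol}(A)\le1$. The population-level Ncut of a partition $\{W_1,\dots,W_M\}$ into sets of positive probability is $\sum_m\phi(W_m)$. We denote its infimum by $N_M$.

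Let $\|\cdot\|$ be the norm of $L^2(\mathrm{vol})$. The operator

$$Tf(x)=\frac1{d(x)}\int k(x,y)f(y)\,\mathbb P(dy)$$

is compact, self-adjoint and positive semidefinite on this space. The quadratic form of $I-T$ is

$$\mathcal E(f)=\frac12\iint k(x,y)\{f(x)-f(y)\}^2\,\mathbb P(dx)\mathbb P(dy)\ \ge\ \frac{\mathrm{Var}_{\mathbb P}(f)}{\rho}.\tag{1}$$

Let $0=\lambda_1<\lambda_2\le\dots\le1$ be the eigenvalues of $I-T$, with orthonormal eigenfunctions $f_1,f_2,\dots$. The value of the spectral relaxation is

$$\Lambda_M=\lambda_1+\dots+\lambda_M.$$

By Ky Fan's principle, it is the minimum of $\sum_{m\le M}\mathcal E(g_m)$ over orthonormal $g_1,\dots,g_M$.

The spectral embedding is $F=(f_1,\dots,f_M)$. Our results hold for every choice of the eigenfunctions. We call a partition *spectral* if it is the preimage under $F$ of a Borel partition of $\mathbb R^M$. This covers thresholding and $k$-means, applied either to $F$ or to its normalization to unit length. Let $N_M^{\mathrm{sp}}$ be the infimum of the Ncut over spectral $M$-partitions. Applying Ky Fan's principle to normalized indicators gives

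$$\Lambda_M\le N_M\le N_M^{\mathrm{sp}}.\tag{2}$$

The two questions of Section 1 concern $N_M/\Lambda_M$ and $N_M^{\mathrm{sp}}/N_M$.

## 3. Upper bound on the price of relaxation

In Sections 3.1 and 3.2, the general assumption holds and $\mathcal X$ is finite. Finiteness is removed in Section 3.3.

### 3.1. Basic inequalities

The bounds on the kernel limit how small the relaxed optimum can be.

**Lemma 1.** *We have $M\le\Lambda_M+\rho$ and $\Lambda_M\ge M^2/\{4(\rho+M)\}$.*

*Proof.* See Section A.1. □

For a nonempty set $B\subseteq\mathcal X$, define the local form

$$\mathcal E_B(f)=\frac12\int_B\int_B\Big\{k(x,y)+\frac1{\rho\,\mathbb P(B)}\Big\}\{f(x)-f(y)\}^2\,\mathbb P(dx)\mathbb P(dy).$$

The added constant contributes $\rho^{-1}\min_a\int_B(f-a)^2d\mathbb P$. Hence, by (1), every family $\mathcal S$ of disjoint nonempty sets satisfies

$$\sum_{B\in\mathcal S}\mathcal E_B(f)\le2\,\mathcal E(f).\tag{3}$$

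The next lemma is the source of the exponent $1/3$. The second entry of the minimum in it is the usual Cheeger bound.

**Lemma 2.** *Let $f:B\to[0,\infty)$ satisfy $\mathbb P(f>0)\le m$, where $m\ge1/(2\rho)$. Let $\alpha>0$, and let $\nu$ be a finite measure on $B$. Suppose that every level set $A=\{f>t\}$ with $t>0$ satisfies*

$$\alpha\,\mathrm{vol}(A)\le\mathrm{cut}(A,B\setminus A)+\alpha\,\nu(A).$$

*Then*

$$\int_Bf^2\,d\mathrm{vol}\ \lesssim\ \min\Big\{\frac{(\rho m)^{1/3}}{\alpha},\frac1{\alpha^2}\Big\}\,\mathcal E_B(f)+\int_Bf^2\,d\nu.$$

*Proof.* See Section A.2. □

The proof uses dyadic truncation as in Bakry et al. (1995). Its central estimate is analogous to the fact that an acyclic integral flow of value $v$ in a simple graph on $n$ vertices uses $O(n\sqrt v)$ edges (Karger & Levine, 1998).

### 3.2. Growing a family of clusters

We build disjoint sets of small conductance in stages, indexed by increasing *levels* $\theta\in\{4^t:t\in\mathbb Z\}$. Each level has a scale $\mu=\mu(\theta)>0$, to be chosen later. Put

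$$w(m)=1+\frac1{1+(m/\mu)^{1/9}},\qquad\delta(m)=\min\{(m/\mu)^{1/9},(\mu/m)^{1/9}\}.$$

The function $w$ is decreasing, with values in $[1,2]$. At level $\theta$, a nonempty set $A$ is *good* if

$$\mathrm{cut}(A)\le\theta\,w(\mathbb P(A))\,\mathrm{vol}(A).$$

A *core* is a good set that is minimal under inclusion. Every good set contains a core. The use of a slowly varying threshold to extract expanding sets goes back to Komlós & Szemerédi (1994). Related cores appear in Oveis Gharan & Trevisan (2014).

Stage $\theta$ modifies the family inherited from stage $\theta/4$ in two steps.

- **Splitting.** Consider each inherited set $S$ once. If $S$ has a partition into nonempty sets $A,B$ with $\mathrm{cut}(A,B)\le(\theta/4)\min\{\mathrm{vol}(A),\mathrm{vol}(B)\}$, replace $S$ by a core in $A$ and a core in $B$.
- **Insertion.** While some good set is disjoint from all members of the family, add a core contained in it.

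We start with the family $\{\mathcal X\}$. Since $\mathcal X$ is finite and $k>0$, it is unchanged at all sufficiently small levels. Let $\mathcal S_\theta$ be the family at the end of stage $\theta$, and let $r(\theta)$ be its size.

**Lemma 3.** *The procedure is well defined, and $\mathcal S_\theta$ has the following properties.*

**(i)** *If $A\subseteq S\in\mathcal S_\theta$, then $\mathrm{cut}(A,S^c)\le\mathrm{cut}(A,S\setminus A)+2\theta\,\mathrm{vol}(A)$.*

**(ii)** *If $A\subseteq S\in\mathcal S_\theta$, $\mathrm{vol}(A)\le\mathrm{vol}(S)/2$ and $0<\mathbb P(A)\le m\le\mathbb P(S)$, then $\mathrm{cut}(A,S\setminus A)\ge c_0\,\theta\,\delta(m)\,\mathrm{vol}(A)$.*

**(iii)** *If $A$ is disjoint from all members of $\mathcal S_\theta$, then $\mathrm{cut}(A)\ge\theta\,\mathrm{vol}(A)$.*

*Moreover, with the sum running over levels,*

$$N_M\le128\sum_{\theta\le1/4}\theta\,\{M-r(\theta)\}_+.\tag{4}$$

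*Proof.* See Section A.3. □

The main step is to show that there cannot be many more than $r(\theta)$ small eigenvalues. The coefficient of $r(\theta)$ in the index below is exactly one. This is what allows us to reach exactly $M$ clusters.

**Proposition 4.** *Let $\theta\le1/4$ be a level, and let $j$ be an integer with $1\le j\le2\rho$. Suppose that $\mu(\theta)=\min\{24/j,\,1/(\rho\theta^3)\}$. If $r(\theta)+j\le\#\mathcal X$, then*

$$\lambda_{r(\theta)+j}\ \gtrsim\ b_\theta(j),\qquad\text{where}\quad b_\theta(x):=\max\big\{\theta\,(x/\rho)^{1/3},\ \theta^{4/3}(x/\rho)^{2/9}\big\}.$$

*Proof.* See Section A.4. □

The proof exchanges one linear constraint per member of $\mathcal S_\theta$ for a nonnegative potential. It then follows the passage from Faber–Krahn inequalities to heat kernel bounds (Nash, 1958; Grigor'yan, 1994; Goel et al., 2006), with supports measured by an auxiliary measure instead of by volume.

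### 3.3. The bound for any number of clusters

**Theorem 5.** *Under the general assumption,*

$$N_M^{\mathrm{sp}}\ \lesssim\ \min\big\{\rho^{1/3}\Lambda_M,\ \ \Lambda_M+\rho^{1/5}\Lambda_M^{4/5}\big\}\ \lesssim\ G(M,\rho)\,\Lambda_M.\tag{5}$$

*Proof.* Write $\Lambda=\Lambda_M$. We first prove (5) for finite $\mathcal X$, with $N_M$ on the left. Lemma 1 gives $\rho/\Lambda\le4(1+\rho/M)^2$, which implies the second inequality. For the first, we run the procedure twice, with different scales. At levels above $1/4$ we take $\mu=1$.

*The linear bound.* At every level $\theta\le1/4$, use the scale of Proposition 4 with $j=1$. Then $\lambda_i\ge c\theta\rho^{-1/3}$ whenever $r(\theta)<i\le M$. By (4),

$$N_M\lesssim\sum_{i\le M}\ \sum_{\theta\le\rho^{1/3}\lambda_i/c}\theta\ \lesssim\ \rho^{1/3}\Lambda.$$

*The bound with exponent $4/5$.* If $\Lambda\ge\rho$, then $N_M\le M\le2\Lambda$ by Lemma 1. Suppose that $\Lambda<\rho$, so that $M\le2\rho$. Let $x=x(\theta)>0$ solve $x\,b_\theta(x)=\Lambda$. With $\theta_*=(\Lambda/\rho)^{1/5}$, the solution satisfies

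$$\theta\,x(\theta)=\frac{\Lambda}{\theta_*}\min\big\{(\theta/\theta_*)^{1/4},\,(\theta_*/\theta)^{1/11}\big\}.\tag{6}$$

We choose the scales so that $M-r(\theta)\lesssim x(\theta)$ at every level $\theta\le1/4$. If $x>\rho$, this holds with any scale. If $x\le\rho$, use the scale of Proposition 4 with $j=\lceil x\rceil\le2\rho$. There are two cases.

- If $M-r(\theta)\le j-1$, then $M-r(\theta)<x$.
- Otherwise, each of $\lambda_{r(\theta)+j},\dots,\lambda_M$ is at least $c\,b_\theta(x)=c\Lambda/x$. Their sum is at most $\Lambda$, so there are at most $x/c$ of them. Hence $M-r(\theta)\le j-1+x/c\lesssim x$.

The right side of (6) decays geometrically on both sides of $\theta_*$. Therefore (4) gives $N_M\lesssim\Lambda/\theta_*=\rho^{1/5}\Lambda^{4/5}$.

*General spaces and spectral partitions.* Take a refining sequence of finite Borel partitions of $\mathbb R^M$ that generates the Borel $\sigma$-algebra. Pull each one back by $F$, and merge its null cells into a cell of positive probability. The cells form a finite space with masses $\mathbb P(A)$ and kernel

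$$\bar k(A,B)=\frac{\mathrm{cut}(A,B)}{\mathbb P(A)\mathbb P(B)}.$$

This kernel is positive definite and takes values in $[1/\rho,1]$. For functions that are constant on cells, the norm and the form $\mathcal E$ of the finite space agree with the original ones.

By martingale convergence, the conditional expectations of $f_1,\dots,f_M$ on the cells, taken under normalized volume, converge to these functions in $L^2(\mathrm{vol})$. They are thus eventually linearly independent, so there are at least $M$ cells. Orthonormalizing them and applying Ky Fan's principle shows that the relaxed optima of the finite spaces converge to $\Lambda$. Every $M$-partition of a finite space gives a spectral partition of $\mathcal X$ with the same Ncut. Passing to the limit proves (5). □

The theorem also applies to the empirical distribution of any sample of size at least $M$, with the sample indices as points. The constant does not depend on the sample size.

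## 4. Population-level separation between Ncut and spectral clustering

By (2) and Theorem 5, both $N_M/\Lambda_M$ and $N_M^{\mathrm{sp}}/N_M$ are at most of order $G(M,\rho)$. We now show that each can reach this order. The examples combine ladders, in the spirit of Guattery & Miller (1998), with isolated atoms. The atoms use up clusters at little cost, so that a constant share of the probability can be spent on a few long ladders.

Let $s\ge1$ and $L\ge3$ be integers such that

$$2s\le M,\qquad sL^3\le\rho,\qquad M^2L^2\le4s\rho.\tag{7}$$

The space consists of $M-2s$ *atoms* and the points

$$(i,\sigma,t)\in\{1,\dots,s\}\times\{\pm1\}\times\mathbb Z/L\mathbb Z.$$

Fixing $i$ gives a *ladder*, and fixing $(i,\sigma)$ gives a *cycle*. The *flip* sends $(i,\sigma,t)$ to $(i,-\sigma,t)$ and fixes the atoms. Give each atom weight $1/M$ and each ladder point weight $1/(2sL)$, and normalize to obtain $\mathbb P$.

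For $\varepsilon\in[L^{-2},1)$, put $\gamma=1+\log\varepsilon/\log\rho$. By (7), $\gamma\in[1/3,1)$. Write $|t-t'|$ for the cyclic distance. For two points of the same ladder, define

$$R\big((i,\sigma,t),(i,\sigma',t')\big)=\Big(1-\frac{|t-t'|}{\log\rho}\Big)_+\times\begin{cases}1,&\sigma=\sigma',\\ \gamma,&\sigma\ne\sigma'.\end{cases}$$

Set $R(x,x)=1$ for atoms, and set all remaining entries to zero.

The matrix $R$ is positive semidefinite. For $a\le L/2$, the number $(a-|t-t'|)_+$ is the length of the intersection of the arcs of length $a$ centered at $t$ and $t'$, so these numbers form a Gram matrix. Increasing $a$ beyond $L/2$ adds a positive constant to every entry. Each ladder block of $R$ is a positive multiple of the tensor product of such a matrix with a positive semidefinite $2\times2$ matrix.

Hence $R$ is the Gram matrix of unit vectors $z_x$, which are distinct because its off-diagonal entries are less than one. On these vectors we use the Gaussian kernel

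$$k(x,y)=\exp\Big(-\frac{\log\rho}{2}\,|z_x-z_y|^2\Big)=\rho^{R(x,y)-1}\in[1/\rho,1].$$

**Lemma 6.** *In this example, the following statements hold with absolute constants.*

**(i)** *$\lambda_M\lesssim L^{-2}$ and $\Lambda_M\lesssim s/L^2$.*

**(ii)** *The partition into the atoms and the $2s$ cycles has Ncut $\lesssim s\varepsilon$.*

**(iii)** *Every $M$-partition into flip-invariant sets has Ncut $\gtrsim s/L$. If $\varepsilon=1/2$, this holds for every $M$-partition.*

**(iv)** *If $f$ is odd under the flip, then $\mathcal E(f)\gtrsim\varepsilon\|f\|^2$.*

*Proof.* See Section B. □

**Theorem 7.** *For every $M\ge2$ and $\rho>1$, there are two finitely supported distributions on Euclidean spaces, each with a Gaussian kernel satisfying the general assumption, such that*

$$\frac{N_M}{\Lambda_M}\gtrsim G(M,\rho)\ \text{ for the first},\qquad\frac{N_M^{\mathrm{sp}}}{N_M}\gtrsim G(M,\rho)\ \text{ for the second}.$$

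*If $M=2$ and $\rho$ exceeds an absolute constant, the second distribution has a unique optimal Ncut partition, and the cluster containing $X\sim\mathbb P$ is independent of $F(X)$.*

*Proof.* Put $g=\min\{\rho^{1/3},(\rho/M)^{2/5}\}$, so that $G(M,\rho)\le1+g$. If $g$ is below any fixed absolute constant, both bounds follow from (2). For instance, we can take the uniform distribution on $M$ orthonormal vectors with the kernel above. We therefore assume that $g$ is large, and set

$$L=\lfloor g\rfloor,\qquad s=\min\{\lfloor M/2\rfloor,\lfloor\rho/L^3\rfloor\}\ge1.$$

The first two conditions of (7) are immediate. If $s=\lfloor M/2\rfloor$, the third follows from $s\ge M/3$ and $ML^2\le\rho$. Otherwise it follows from $s\ge\rho/(2L^3)$ and $M^2L^5\le\rho^2$.

For the first distribution, take $\varepsilon=1/2$. Parts (i) and (iii) of Lemma 6 give $N_M/\Lambda_M\gtrsim L$.

For the second, take $\varepsilon=C/L^2$. By (i) and (iv), we can fix the absolute constant $C\ge1$ so that every nonzero odd function has Rayleigh quotient strictly greater than $\lambda_M$. Since $L$ is large, $\varepsilon<1$. The flip commutes with $T$, so the odd part of $f_i$ is zero or an eigenfunction with eigenvalue $\lambda_i$. For $i\le M$ it must be zero. Thus $F$ is flip-invariant, and so is every cluster of a spectral partition. Parts (ii) and (iii) give $N_M^{\mathrm{sp}}/N_M\gtrsim L$.

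When $M=2$, there is one ladder and no atom. The partition into the two cycles has Ncut $\lesssim L^{-2}$. Any other partition separates two neighbors on a cycle, so it has Ncut $\gtrsim L^{-1}$ by (15) in Section B. For large $L$, the unique optimum is therefore given by $\sigma$. The embedding depends only on $t$, and $\sigma$ and $t$ are independent under $\mathbb P$. □

In the last example, the empirical Ncut converges to the partition by $\sigma$, in the sense of Theorems 4 and 7 of Terada & Yamamoto (2019). The population spectral embedding carries no information about that partition.

## 5. Conclusions

Over all kernels and distributions satisfying the general assumption, Theorems 5 and 7 give

$$\sup\frac{N_M}{\Lambda_M}\ \asymp\ \sup\frac{N_M^{\mathrm{sp}}}{N_M}\ \asymp\ \begin{cases}\rho^{1/3},&M\le\rho^{1/6},\\ (\rho/M)^{2/5},&\rho^{1/6}\le M\le\rho,\\ 1,&M\ge\rho,\end{cases}$$

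for every $M\ge2$ and $\rho>1$. The population-level optimality of the kernel Ncut thus extends to the best rounding of the spectral embedding up to this factor, and the order of the factor cannot be reduced.

Two questions remain. Our rounding searches over subsets, and we have not shown that its guarantee can be achieved in polynomial time. Our Gaussian examples also use a dimension that grows with $M$ and $\rho$, so the worst case in a fixed dimension may be smaller.

## References

Bakry, D., Coulhon, T., Ledoux, M., and Saloff-Coste, L. Sobolev inequalities in disguise. *Indiana University Mathematics Journal*, 44:1033–1074, 1995.

Goel, S., Montenegro, R., and Tetali, P. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 11:1–26, 2006.

Grigor'yan, A. Heat kernel upper bounds on a complete non-compact manifold. *Revista Matemática Iberoamericana*, 10:395–452, 1994.

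Guattery, S. and Miller, G. L. On the quality of spectral separators. *SIAM Journal on Matrix Analysis and Applications*, 19:701–719, 1998.

Karger, D. R. and Levine, M. S. Finding maximum flows in undirected graphs seems easier than bipartite matching. In *Proceedings of STOC*, 1998.

Komlós, J. and Szemerédi, E. Topological cliques in graphs. *Combinatorics, Probability and Computing*, 3:247–256, 1994.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *Proceedings of STOC*, 2013.

Lawler, G. F. and Sokal, A. D. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the American Mathematical Society*, 309:557–580, 1988.

Lee, J. R., Oveis Gharan, S., and Trevisan, L. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

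Li, Y. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

Louis, A., Raghavendra, P., Tetali, P., and Vempala, S. Many sparse cuts via higher eigenvalues. In *Proceedings of STOC*, 2012.

Montenegro, R. Sharp edge, vertex, and mixed Cheeger type inequalities for finite Markov kernels. *Electronic Communications in Probability*, 12:377–389, 2007.

Nash, J. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80:931–954, 1958.

Ng, A., Jordan, M., and Weiss, Y. On spectral clustering: analysis and an algorithm. In *Advances in Neural Information Processing Systems 14*, pp. 849–856, 2002.

Oveis Gharan, S. and Trevisan, L. Partitioning into expanders. In *Proceedings of SODA*, 2014.

Peng, R., Sun, H., and Zanetti, L. Partitioning well-clustered graphs: spectral clustering works! *SIAM Journal on Computing*, 46:710–743, 2017.

Schiebinger, G., Wainwright, M. J., and Yu, B. The geometry of kernelized spectral clustering. *Annals of Statistics*, 43:819–846, 2015.

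Shi, J. and Malik, J. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22:888–905, 2000.

Terada, Y. and Yamamoto, M. Kernel normalized cut: a theoretical revisit. In *Proceedings of the 36th International Conference on Machine Learning*, PMLR 97, 2019.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Annals of Statistics*, 36:555–586, 2008.

# Supplementary material

## A. Proofs for Section 3

Throughout this section, $\mathcal X$ is finite.

### A.1. Proof of Lemma 1

Since $T$ is positive semidefinite,

$$M-\Lambda_M\le\mathrm{tr}\,T=\int\frac{k(x,x)}{d(x)}\,\mathbb P(dx)\le\rho.$$

Fix $2\le i\le M$. In the span of $f_1,\dots,f_i$, choose $i-1$ functions that have $\mathbb P$-mean zero and are orthonormal in $L^2(\mathbb P)$. By (1), each such function $g$ satisfies $1/\rho\le\mathcal E(g)\le\lambda_i\|g\|^2$. Hence

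$$\iint k(x,y)g(x)g(y)\,\mathbb P(dx)\mathbb P(dy)\ge(1-\lambda_i)\|g\|^2\ge\frac{1-\lambda_i}{\rho\lambda_i}.$$

The sum of the left sides over the $i-1$ functions is at most the trace $\int k(x,x)\,\mathbb P(dx)\le1$. Thus $\lambda_i\ge(i-1)/(\rho+i-1)$. Summing over $i$ gives

$$\Lambda_M\ge\frac{M(M-1)}{2(\rho+M)}\ge\frac{M^2}{4(\rho+M)}.\qquad\square$$

### A.2. Proof of Lemma 2

All level sets and norms in this proof are taken within $B$. Integrating the hypothesis against $2t\,dt$ and applying the Cauchy–Schwarz inequality gives

$$\alpha\|f\|^2\le\frac12\int_B\int_Bk(x,y)\,|f(x)^2-f(y)^2|\,d\mathbb P\,d\mathbb P+\alpha\int f^2d\nu\le\sqrt{2\mathcal E_B(f)}\,\|f\|+\alpha\int f^2d\nu.$$

Therefore $\|f\|^2\le2\mathcal E_B(f)/\alpha^2+2\int f^2d\nu$. The other entry of the minimum rests on the following claim.

**Claim.** *Let $g:B\to[0,1]$ satisfy $\mathbb P(g>0)\le m$. If $\mathrm{cut}(\{g>t\},\{g\le t\})\ge q$ for all $t\in[0,1)$, then $q\lesssim(\rho m)^{1/3}\mathcal E_B(g)$.*

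Assume $q>0$, and write $E=\mathcal E_B(g)>0$. One of the intervals $(0,1/4)$ and $(3/4,1)$ is at distance at least $1/4$ from the $\mathbb P$-average of $g$ on $B$. Call it $J$, and put $p=\mathbb P(g\in J)$. Then $p\le m$, and the variance term of $\mathcal E_B$ gives $p\le16\rho E$. Consequently,

$$p^2\le16\rho mE.\tag{8}$$

Let $n=\lfloor2p/\sqrt q\rfloor+1$, and take $n$ disjoint open subintervals of $J$ of length $1/(4n)$. At least $n/2$ of these intervals $I$ satisfy $\mathbb P(g\in I)\le2p/n\le\sqrt q$.

Fix such an $I$, with midpoint $t$, and weight pairs by $k(x,y)\mathbb P(dx)\mathbb P(dy)$. The pairs with $g(x)>t\ge g(y)$ have total weight at least $q$. Since $k\le1$, those with both values in $I$ have weight at most $\mathbb P(g\in I)^2/4\le q/4$. For each remaining pair, $[g(y),g(x)]\cap I$ has length at least $1/(8n)$.

The square of $g(x)-g(y)$ is at least the sum over $I$ of the squared lengths of these intersections. Hence

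$$E\ge\frac n2\cdot\frac{3q}4\cdot\frac1{64n^2}\ge\frac q{200\,n}.$$

With (8), this gives

$$q/E\le200\big(1+8\sqrt{\rho mE/q}\big).$$

Thus $q/E\lesssim1+(\rho m)^{1/3}$, and the claim follows because $\rho m\ge1/2$.

For $l\in\mathbb Z$, put

$$u_l=\min\{(f-2^l)_+,2^l\},\qquad q_l=\min_{2^l\le t<2^{l+1}}\mathrm{cut}(\{f>t\},\{f\le t\}).$$

The claim, applied to $u_l/2^l$, gives $4^lq_l\lesssim(\rho m)^{1/3}\mathcal E_B(u_l)$. The hypothesis of the lemma at a minimizing $t$ gives

$$\mathrm{vol}(f\ge2^{l+1})\le q_l/\alpha+\nu(f>2^l).$$

Multiply by $4^l$ and sum over $l$. The left side sums to at least $\|f\|^2/16$, and the last term to at most $\frac43\int f^2d\nu$. The differences $u_l(x)-u_l(y)$ have a common sign and sum to $f(x)-f(y)$, so $\sum_l\mathcal E_B(u_l)\le\mathcal E_B(f)$. This proves the lemma. □

### A.3. Proof of Lemma 3

**Cores satisfy (i) and (ii).** Let $S$ be a core at level $\theta$. Property (i) is immediate for $A=\emptyset$ and $A=S$. Otherwise put $B=S\setminus A$. By minimality, neither $A$ nor $B$ is good. Since $w$ is decreasing,

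$$\theta\,w(\mathbb P(S))\,\mathrm{vol}(B)\le\mathrm{cut}(B)=\mathrm{cut}(S)-\mathrm{cut}(A,S^c)+\mathrm{cut}(A,B).$$

Now $\mathrm{cut}(S)\le\theta w(\mathbb P(S))\mathrm{vol}(S)$ and $w\le2$ give (i).

For (ii), the identity $\mathrm{cut}(A)+\mathrm{cut}(B)=\mathrm{cut}(S)+2\,\mathrm{cut}(A,B)$ yields

$$2\,\mathrm{cut}(A,B)\ge\theta\,\mathrm{vol}(A)\{w(\mathbb P(A))-w(\mathbb P(S))\}+\theta\,\mathrm{vol}(B)\{w(\mathbb P(B))-w(\mathbb P(S))\}.$$

Both terms are nonnegative, and $\mathrm{vol}(B)\ge\mathrm{vol}(A)$. Put $u=\min\{m,\mathbb P(S)/2\}$, so that $m/2\le u\le m$. One of $\mathbb P(A)$ and $\mathbb P(B)$ is at most $u$, while $\mathbb P(S)\ge2u$. The right side is therefore at least $\theta\,\mathrm{vol}(A)\{w(u)-w(2u)\}$. With $y=(u/\mu)^{1/9}$,

$$w(u)-w(2u)=\frac{(2^{1/9}-1)\,y}{(1+y)(1+2^{1/9}y)}\gtrsim\min\{y,1/y\}\gtrsim\delta(m).$$

This proves (ii), with a constant that we may take to satisfy $c_0\le1/4$.

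**Induction over stages.** The initial set $\mathcal X$ satisfies (i) at every level. Suppose that $S$ is inherited at stage $\theta$, so that it satisfies (i) at level $\theta/4$. If it is split into $A$ and $B$, then

$$\mathrm{cut}(A)\le2\,\mathrm{cut}(A,B)+(\theta/2)\,\mathrm{vol}(A)\le\theta\,\mathrm{vol}(A),$$

and likewise for $B$. Both sets are good, so the required cores exist. If $S$ is not split, it still satisfies (i), and it satisfies (ii) because $\delta\le1$. Property (iii) holds when insertion stops, because $w\ge1$.

**Proof of (4).** At level $4$, every inherited set with at least two points is split, and every nonempty set is good. That stage therefore ends with all singletons. Each split or insertion increases the size of the family by exactly one. Consider the family $S_1,\dots,S_M$ obtained after the first $M-1$ operations.

An operation at level $\theta'$ creates at most two sets, each of conductance at most $2\theta'$. Among the first $M-1$ operations, at most $\{M-r(\theta'/16)\}_+$ occur at level $\theta'$. Hence

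$$\sum_{i\le M}\phi(S_i)\le4\sum_{\theta'\le4}\theta'\{M-r(\theta'/16)\}_+=64\sum_{\theta\le1/4}\theta\{M-r(\theta)\}_+.$$

Let $S_1$ have the largest volume, and add all uncovered points to it. The enlarged set has cut at most $\sum_{i\ge2}\mathrm{cut}(S_i)$, so its conductance is at most $\sum_{i\ge2}\phi(S_i)$. The resulting partition has Ncut at most $2\sum_i\phi(S_i)$. □

### A.4. Proof of Proposition 4

Write $\mathcal S=\mathcal S_\theta$, $r=r(\theta)$ and $m_*=24/j$. For $S\in\mathcal S$, Lemma 3(i) with $A=S$ gives $\mathrm{cut}(S)\le\mathrm{vol}(S)/2$. Thus

$$\mathbb P(S)^2\ge\mathrm{cut}(S,S)\ge\mathrm{vol}(S)/2\ge\mathbb P(S)/(2\rho),$$

and so $\mathbb P(S)\ge1/(2\rho)$. For $m\in[1/(2\rho),m_*]$, define

$$\beta(m)=\theta\,(\rho\mu)^{-1/9}(\rho m)^{-2/9}.$$

This function is decreasing, and it is at most one because $\rho\mu\ge1$ and $\theta\le1/4$. It also satisfies

$$\beta(m)\le\max\big\{\theta\,\delta(m)(\rho m)^{-1/3},\ \theta^2\delta(m)^2\big\}.\tag{9}$$

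Indeed, if $m\le\mu$, then $\beta(m)$ equals the first entry. If $\mu<m\le m_*$, then $\mu=1/(\rho\theta^3)$, and $\beta(m)$ equals the second entry.

The definition of $\mu$ gives $\beta(m_*)\asymp b_\theta(j)$. It therefore suffices to prove $\lambda_{r+j}\gtrsim\beta(m_*)$. Introduce

$$V=\sum_{S\in\mathcal S:\ \mathbb P(S)\le m_*}\beta(\mathbb P(S))\,\mathbb 1_S,\qquad\mathcal E_V(f)=\mathcal E(f)+\int Vf^2\,d\mathrm{vol}.$$

Note that $0\le V\le1$.

**Step 1: the potential is controlled under $r$ linear constraints.** Suppose that $\int_Sf\,d\mathrm{vol}=0$ for every $S\in\mathcal S$. Fix $S$ with $m:=\mathbb P(S)\le m_*$, and let $a$ be a median of $f$ on $S$ with respect to volume. By Lemma 3(ii), Lemma 2 applies to the positive and negative parts of $f-a$, with $B=S$, $\alpha=c_0\theta\delta(m)$ and $\nu=0$. Using (9), we get

$$\beta(m)\int_Sf^2\,d\mathrm{vol}\le\beta(m)\int_S(f-a)^2\,d\mathrm{vol}\lesssim\mathcal E_S(f).$$

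Summing over these sets and using (3) gives

$$\mathcal E_V(f)\lesssim\mathcal E(f).\tag{10}$$

**Step 2: a Faber–Krahn inequality.** For $m\in[1/(2\rho),m_*]$, define the measure

$$\omega_m(A)=\frac{\mathbb P(A)}m+\sum_{S\in\mathcal S:\ \mathbb P(S)>m}\frac{2\,\mathrm{vol}(A\cap S)}{\mathrm{vol}(S)}.$$

The sum has at most $1/m$ terms, so $\omega_m(\mathcal X)\le3/m$. We claim that

$$\beta(m)\|f\|^2\lesssim\mathcal E_V(f)\qquad\text{whenever }f\ge0\text{ and }\omega_m(f>0)\le1.\tag{11}$$

Let $U$ be the union of the members of $\mathcal S$. For any set $A$, parts (iii) and (i) of Lemma 3 give

$$\begin{aligned}\theta\,\mathrm{vol}(A\setminus U)\le\mathrm{cut}(A\setminus U)&\le\mathrm{cut}(A\setminus U,A^c)+\sum_{S\in\mathcal S}\mathrm{cut}(A\cap S,S^c)\\&\le\mathrm{cut}(A\setminus U,A^c)+\sum_{S\in\mathcal S}\mathrm{cut}(A\cap S,S\setminus A)+2\theta\,\mathrm{vol}(A\cap U)\\&\le\mathrm{cut}(A)+2\theta\,\mathrm{vol}(A\cap U).\end{aligned}$$

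A function as in (11) has $\mathbb P(f>0)\le m$. Thus Lemma 2 applies with $B=\mathcal X$, $\alpha=\theta$ and $\nu=3\,\mathrm{vol}(\cdot\cap U)$. By (3), (9) and $\delta\le1$,

$$\beta(m)\|f\|^2\lesssim\mathcal E(f)+\beta(m)\sum_{S\in\mathcal S}\int_Sf^2\,d\mathrm{vol}.$$

We bound the terms of the sum in two cases.

- If $\mathbb P(S)\le m$, then $V\ge\beta(m)$ on $S$.
- If $\mathbb P(S)>m$, then $\{f>0\}\cap S$ has at most half the volume of $S$, by the definition of $\omega_m$. Lemma 3(ii), Lemma 2 and (9) then give $\beta(m)\int_Sf^2d\mathrm{vol}\lesssim\mathcal E_S(f)$.

Another use of (3) proves (11).

**Step 3: decay of a trace.** Let $\pi$ be the measure $(1+V)\,\mathrm{vol}$, and put $Kf=Tf/(1+V)$. The operator $K$ is self-adjoint and positive semidefinite on $L^2(\pi)$, and $I-K$ has quadratic form $\mathcal E_V$. Let $\eta_1\le\eta_2\le\cdots$ be the eigenvalues of $I-K$. They lie in $[0,1]$.

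For $n\ge1$, let $\kappa_n$ be the kernel of $K^n$ with respect to $\pi$. It is symmetric and positive, and $\int\kappa_n(x,y)\,\pi(dy)=K^n1(x)\le1$. Put

$$Y_n=\iint\kappa_n^2\,d\pi\,d\pi=\sum_i(1-\eta_i)^{2n}.$$

This sequence is positive and nonincreasing. Since $k(x,y)/d(y)\le\rho$,

$$Y_1\le\iint\frac{k(x,y)^2}{d(x)d(y)}\,\mathbb P(dx)\mathbb P(dy)\le\rho.$$

Fix $x$, and let $g_x=\kappa_n(x,\cdot)$ and $a_x=\int g_x\,d\omega_m$. Markov's inequality gives $\omega_m(g_x>a_x)\le1$, so (11) applies to $(g_x-a_x)_+$. We also have

$$g_x^2\le(g_x-a_x)_+^2+2a_xg_x,\qquad\mathcal E_V((g_x-a_x)_+)\le\mathcal E_V(g_x).$$

Since $\pi\le2\,\mathrm{vol}$ and $\int g_x\,d\pi\le1$, it follows that

$$\int g_x^2\,d\pi\le\frac{C\,\mathcal E_V(g_x)}{\beta(m)}+2a_x.$$

Integrate this with respect to $\pi(dx)$. By the symmetry of $\kappa_n$, we have $\int a_x\,\pi(dx)\le\omega_m(\mathcal X)\le3/m$. Moreover,

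$$\int\mathcal E_V(g_x)\,\pi(dx)=\sum_i\eta_i(1-\eta_i)^{2n}\le Y_n-Y_{n+1}.$$

Therefore, for all $m\in[1/(2\rho),m_*]$,

$$Y_n\le\frac{C\,(Y_n-Y_{n+1})}{\beta(m)}+\frac6m.\tag{12}$$

Put $y_n=2Y_n/j$. As long as $y_n\ge1$, the value $m=12/Y_n=m_*/y_n$ lies in the permitted range, and (12) gives

$$y_n-y_{n+1}\gtrsim\beta(m_*)\,y_n^{11/9}.$$

By the convexity of $y\mapsto y^{-2/9}$,

$$y_{n+1}^{-2/9}-y_n^{-2/9}\ge\tfrac29\,y_n^{-11/9}(y_n-y_{n+1})\gtrsim\beta(m_*).$$

Since $\beta(m_*)\le1$, we have $y_n<1$ for some $n\lesssim1/\beta(m_*)$. For this $n$,

$$j(1-2n\eta_j)\le j(1-\eta_j)^{2n}\le Y_n<j/2.$$

Hence $\eta_j>1/(4n)\gtrsim\beta(m_*)$.

**Step 4: comparison of eigenvalues.** The span of $f_1,\dots,f_{r+j}$ contains a $j$-dimensional subspace satisfying the $r$ constraints of Step 1. On this subspace, (10) gives

$$\mathcal E_V(f)\lesssim\lambda_{r+j}\|f\|^2\le\lambda_{r+j}\int f^2\,d\pi.$$

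By the min–max principle, $\eta_j\lesssim\lambda_{r+j}$. Together with Step 3, this proves the proposition. □

## B. Proof of Lemma 6

The total weight before normalization lies in $[1,2]$. Hence each atom has probability at least $1/(2M)$, and each ladder point has probability $p\ge1/(4sL)$. By (7),

$$\frac1\rho\le\frac{4p}{L^2},\qquad\frac{2M}\rho\le\frac4{L^2},\qquad\frac{2M^2}\rho\le\frac{8s}{L^2}.\tag{13}$$

Define $k_0$ to be $e^{-|t-t'|}$ within a cycle and $\varepsilon e^{-\gamma|t-t'|}$ between the two cycles of a ladder. Let $k_0(x,x)=1$ for atoms, and let $k_0=0$ for all other pairs. The definition of $R$ gives $k=\max\{k_0,1/\rho\}$.

Within a ladder, $k_0\le e^{-|t-t'|/3}$. By symmetry, the degree is the same at all ladder points. Using (13), we obtain

$$p\le d\lesssim p\ \text{ on ladders},\qquad d\ge1/(2M)\ \text{ on atoms}.\tag{14}$$

**(i)** Let $\mathcal E^0$ be the form (1) with $k_0$ in place of $k$. Then

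$$\mathcal E(f)\le Q(f):=\mathcal E^0(f)+\rho^{-1}\int f^2\,d\mathbb P.$$

Consider the indicators of the atoms, the indicators of the ladders, and the function $\cos(2\pi t/L)$ on each ladder, extended by zero. These $M$ functions are orthogonal in $L^2(\mathrm{vol})$ and in $L^2(\mathbb P)$. They are also orthogonal for $\mathcal E^0$, because $k_0$ does not join different ladders or atoms and the indicators lie in the null space of $\mathcal E^0$.

For an atom, $Q(f)/\|f\|^2\le2M/\rho$. For a function supported on a ladder, (13) and (14) give $\rho^{-1}\int f^2d\mathbb P\le4\|f\|^2/L^2$. For each cosine, $\|f\|^2\ge Lp^2$ and

$$\mathcal E^0(f)\lesssim Lp^2\sum_{u\ge0}e^{-u/3}(u/L)^2\lesssim p^2/L.$$

The min–max principle and (13) now give $\lambda_M\lesssim L^{-2}$. Ky Fan's principle gives $\Lambda_M\lesssim s/L^2+M^2/\rho\lesssim s/L^2$.

**(ii)** A cycle has volume at least $Lp^2$ and cut $\lesssim Lp(\varepsilon p+1/\rho)$. Its conductance is thus $\lesssim\varepsilon$, by (13) and $\varepsilon\ge L^{-2}$. The atoms contribute at most $2M^2/\rho\le8s\varepsilon$ in total.

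**(iii)** Suppose that a set $W$ contains no atom, and that $k(x,y)\ge e^{-1}$ for some ladder points $x\in W$ and $y\notin W$. Then $\mathrm{cut}(W)\ge p^2/e$, so (14) gives

$$\phi(W)\gtrsim1/\#W.\tag{15}$$

In any $M$-partition, at most $M-2s$ clusters contain an atom, and at most $s$ contain a whole ladder. Choose $s$ clusters that contain neither. Each meets some ladder in a nonempty proper subset.

If such a cluster is flip-invariant, it separates two neighbors on a cycle, so (15) applies. If $\varepsilon=1/2$, the pairs with $k\ge e^{-1}$ form a connected graph on each ladder, so (15) applies without flip-invariance. The chosen clusters contain at most $2sL$ points in total. By the Cauchy–Schwarz inequality, their conductances sum to $\gtrsim s^2/(2sL)$.

**(iv)** An odd function vanishes on the atoms. Keep only the pairs in (1) that consist of a point and its flip, for which $k\ge\varepsilon$. By (14),

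$$\mathcal E(f)\ge2\varepsilon p\int f^2\,d\mathbb P\gtrsim\varepsilon\|f\|^2.\qquad\square$$
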